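# APPROXIMATING THE MAXIMUM BUDGET ALLOCATION UNDER KNAPSACK CONSTRAINTS BEYOND INDEPENDENT ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack version of the maximum budget allocation problem, an item may be shared by any set of agents whose total length fits its capacity, and each agent pays its bids up to its budget. Let $r\in(0,1]$ be a fixed upper bound on the ratio of a bid to a budget. Fukunaga gave a pseudo-polynomial $1/3\cdot(1-r/4)$-approximation algorithm. Independent rounding of a configuration LP does better, with a ratio arbitrarily close to $1-1/e$ for $r=1$ and about $1-0.399\sqrt r$ for small $r$. We give randomized polynomial algorithms that beat the guarantee of independent rounding for every fixed $r$. For small $r$ our ratio is $1-\sqrt{r/(8\pi)}-O(r^{7/12})\approx1-0.1995\sqrt r$. This is nearly optimal: for all sufficiently small $r$, the ratio $1-0.195\sqrt r$ is NP-hard to achieve. We also obtain the ratio $1-r/4$ when capacities may be doubled, and $1-O(r/\zeta)$ when they may be exceeded by a factor of $1+\zeta$ with $0<\zeta\le 1$.

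**Keywords:** Combinatorial optimization, budget allocation problem, configuration LP, dependent rounding, hardness of approximation

## 1. Introduction

In the *maximum budget allocation (MBA) problem*, a seller distributes items among agents. An agent pays the sum of its bids on the items it receives, or its budget if that is smaller, and the seller maximizes the revenue. The *knapsack MBA problem* gives every agent a length and every item a capacity, and lets any set of agents that fits the capacity share the item. Sumita et al. [21] introduced it as a model of video advertising, where one viewer watches several ads in a limited time.

We study the offline problem. Let $r$ bound the ratio of a bid to a budget; Internet advertising is the standard example of small $r$. The following guarantees are available.

- The online algorithm of Sumita et al. [21] has ratio $(1-r)(1-(1+r)^{-1/r})$.
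- Fukunaga [14] gave a pseudo-polynomial algorithm with ratio $1/3\cdot(1-r/4)$, and a polynomial algorithm with ratio $1-r$ that may use twice each capacity. That paper proposes studying the integrality gap of a configuration LP.
- Rounding a configuration LP independently for each item gives a ratio arbitrarily close to
$$\rho(r):=\mathbb E[\min\{1,rP_{1/r}\}],$$
where $P_\nu$ is a Poisson variable with mean $\nu$. We have $\rho(r)\ge\rho(1)=1-1/e$, and $\rho(r)=1-(1+o(1))\sqrt{r/(2\pi)}$ as $r\to0$.

We have not seen the last guarantee stated for this problem, but it follows routinely from known methods [1, 6, 9, 13]. It is the best of the three for feasible allocations, so we regard it as the state of the art. Our results are as follows.

- For small $r$, a randomized polynomial algorithm outputs a feasible allocation with ratio $1-\sqrt{r/(8\pi)}-O(r^{7/12})$ (Theorem 4.1). Asymptotically, this halves the loss of independent rounding.
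- For all sufficiently small $r$, the ratio $1-0.195\sqrt r$ is NP-hard to achieve, and the configuration LP has an integrality gap at least this large (Theorem 6.1). Since $1/\sqrt{8\pi}<0.1995$, the best possible loss is determined asymptotically to within 2.3%.
- For every fixed $r\in(0,1]$, a randomized polynomial algorithm outputs a feasible allocation with ratio $\rho(r)+\delta(r)$, where $\delta(r)>0$ (Theorem 5.1). In particular, $1-1/e$ can be beaten without any assumption on the bids. Our constant $\delta(r)$ is very small.
- A deterministic polynomial algorithm has ratio $1-r/4$ with doubled capacities (Theorem 3.1). A randomized one has ratio $1-O(r/\zeta)$ with capacities multiplied by $1+\zeta$, for any $\zeta\in(0,1]$ (Theorem 4.2).

Thus the loss is of order $\sqrt r$ under exact capacities, whereas any constant relaxation of the capacities makes it $O(r)$.

The first result is the main one. For each item, we divide the agents into *core* agents, whose bids on it are large, and *fillers*. An item typically holds few core agents, so correlated rounding can keep their payments almost constant. This is impossible for the fillers, who may be numerous. We show that they can be rearranged so that one fractional packing, the *envelope*, contains the fillers of all configurations at once. Choosing the envelope with probability about $\sqrt{r/(8\pi)}$ compensates for the fluctuation of their payments.

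Section 2 defines the problem and reviews related work. Section 3 gives the algorithm with doubled capacities, whose rounding step is used throughout. Section 4 treats small $r$, Section 5 treats arbitrary $r$, and Section 6 proves the hardness. Section 7 concludes.

## 2. Preliminaries

### 2.1. Problem definition

Let $N$ be the set of agents and $M$ the set of items. Agent $i$ has budget $B_i>0$ and length $l_i$, item $j$ has capacity $L_j$, and $b_{ij}\ge0$ is the bid of $i$ on $j$. Agents of length zero can receive every item, so we assume $l_i>0$. We write $l(C)=\sum_{i\in C}l_i$, and call $C\subseteq N$ a *configuration* of $j$ if $l(C)\le L_j$. A feasible allocation chooses one configuration for each item.

Put $c_{ij}=b_{ij}/B_i$. We assume $c_{ij}\le r$ for a fixed parameter $r\in(0,1]$. Bids can be truncated at the budgets, so $r=1$ covers all instances. For $w\in[0,1]^{N\times M}$, define the *load* of agent $i$ and the *revenue* by
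$$X_i(w)=\sum_{j\in M}c_{ij}w_{ij},\qquad R(w)=\sum_{i\in N}B_i\min\{1,X_i(w)\}.$$
We identify allocations with 0-1 matrices, and OPT is the maximum revenue of a feasible one. An *$(\alpha,\beta)$-approximation algorithm* obtains revenue at least $\alpha\,\mathrm{OPT}$ and places length at most $\beta L_j$ on each item $j$. For randomized algorithms, revenue and running time are measured in expectation, while the length bounds always hold.

We write $u^+=\max\{u,0\}$, and $\chi_C$ for the characteristic vector of $C$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. All constants hidden in $O(\cdot)$ are absolute.

### 2.2. Related problems

Unit lengths and capacities give the MBA problem. Chakrabarty and Goel [7] and Srinivasan [20] achieved the ratio $1-r/4$ for it, and Kalaitzis [15] went slightly beyond $3/4$ for arbitrary bids. Kalaitzis et al. [16] analyzed the MBA problem through the rounding of Shmoys and Tardos [19]. Our Lemma 3.1 applies that rounding to agents and items simultaneously.

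For the generalized assignment problem, Fleischer et al. [13] obtained $1-1/e-\varepsilon$ from a configuration LP, and Feige and Vondrák [11] improved this by a small constant. Section 5 proves an analogous improvement for our problem. It uses linear grouping [12], which has also been applied to fractional solutions by Fairstein et al. [10] and Armbruster et al. [2]. As in [2], a sampled configuration serves as a set of slots for other agents.

The random walk in Section 4.2 adapts the sub-isotropic rounding of Bansal [3], who also combined it with the counting argument of Beck and Fiala [5]. The tail bounds in [3] lose a constant factor that we cannot afford, so we compare the walk directly with a normal distribution. Our hardness result is a reduction from a theorem of Chan [8].

### 2.3. LP relaxation and a variance bound

The configuration LP has a variable $y_{jC}\ge0$ for each item $j$ and each configuration $C$ of $j$:
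$$\begin{array}{lll}\text{maximize}&\sum_{i,j}b_{ij}x_{ij}&\\ \text{subject to}&x_{ij}=\sum_{C\ni i}y_{jC}&\forall i\in N,\ j\in M,\\ &\sum_Cy_{jC}=1&\forall j\in M,\\ &X_i(x)\le1&\forall i\in N.\end{array}\tag{2.1}$$
This is a relaxation: subsets of configurations are configurations, so the row of an agent whose load exceeds one can be scaled down. Separation for the dual is a knapsack problem for each item. The standard combination of the ellipsoid method and a knapsack FPTAS [13] therefore finds a $(1-\varepsilon)$-optimal solution with polynomial support, in time polynomial in the input size and $1/\varepsilon$.

Given a solution $(x,y)$, we write
$$\mu_i=X_i(x),\qquad v_j=\sum_ib_{ij}x_{ij},\qquad\Lambda=\sum_iB_i\mu_i=\sum_jv_j.$$

We repeatedly use the inequality
$$u^+\le(u+t)^2/(4t)\qquad(t>0).\tag{2.2}$$

**Lemma 2.1.** *Let $X\ge0$ have mean $\nu$ and variance at most $h\nu$, where $0<h\le1$. Then $\mathbb E\min\{1,X\}$ is at least*

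*(a) $(1-\sqrt h/2)\nu$ if $\nu\le1$;*

*(b) $(1-h)\min\{\nu,1/2\}$ in all cases;*

*(c) $1-h$ if $\nu\ge2$.*

*Proof.* For (a), apply (2.2) with $u=X-1$ and $t=1-\nu+\nu\sqrt h\ge\sqrt h$. This gives $\mathbb E(X-1)^+\le2h\nu/(4\sqrt h)$. For (b), first scale $X$ down to mean $1/2$ if $\nu>1/2$, which preserves the hypothesis. Then take $u=X-1$ and $t=1-\nu$. For (c), take $u=1-X$ and $t=\nu-1$. □

## 3. Polynomial Bicriteria $(1-r/4,\,2)$-Approximation Algorithm

**Lemma 3.1.** *Let $w\in[0,1]^{N\times M}$, and suppose that each item comes with a partition of $N$ into groups. In polynomial time we can find a 0-1 matrix $\hat w$ that agrees with $w$ on its integral entries and satisfies $R(\hat w)\ge(1-r/4)R(w)$. Moreover, for each item $j$ and each of its groups $G$, the set $S=\{i\in G:\hat w_{ij}=1\}$ has the following properties.*

*(a) For every $s$, at most $\lceil\sum_{i\in G:l_i\ge s}w_{ij}\rceil$ members of $S$ have length at least $s$.*

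*(b) After a longest member of $S$ (if any) is deleted, the total length is at most $\sum_{i\in G}l_iw_{ij}$.*

*Proof.* For each agent, sort the items by nonincreasing bid. For each group of each item, sort its agents by nonincreasing length. For every prefix of these orders and every single entry, require the corresponding sum of $\hat w$ to lie between the floor and the ceiling of the same sum of $w$.

These constraints come from two laminar families on $N\times M$, so their matrix is totally unimodular [18]. Hence $w$ can be written in polynomial time as a convex combination of integral solutions. Each of them satisfies (a). After the deletion in (b), at most $\sum_{i\in G:l_i\ge s}w_{ij}$ members have length at least $s$. Integrating over $s>0$ proves (b).

Draw $\hat w$ from the combination, fix an agent $i$, and put $X=X_i(\hat w)$ and $\nu=X_i(w)=\mathbb EX$. By summation by parts, $X$ is a nonnegative combination of the agent's prefix sums, with coefficients totaling $\max_jc_{ij}\le r$. So $X$ always lies in an interval $[a,a+r]$ with $a\ge0$.

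If $1\notin(a,a+r)$, then $\mathbb E\min\{1,X\}=\min\{1,\nu\}$. Otherwise we bound convex functions by their chords and use $(1-a)(a+r-1)\le r^2/4$. For $\nu\le1$,
$$\mathbb E(X-1)^+\le\frac{(\nu-a)(a+r-1)}r\le\frac{\nu(1-a)(a+r-1)}r\le\frac{\nu r}4.$$
For $\nu>1$, we have $\mathbb E(1-X)^+\le(a+r-\nu)(1-a)/r\le r/4$. Thus $\mathbb ER(\hat w)\ge(1-r/4)R(w)$, and we return the best member of the combination. □

**Theorem 3.1.** *The knapsack MBA problem has a deterministic polynomial $(1-r/4,2)$-approximation algorithm.*

*Proof.* By linear programming, maximize $R(w)$ over $w\in[0,1]^{N\times M}$ subject to $\sum_il_iw_{ij}\le L_j$ for all $j$, and $w_{ij}=0$ whenever $l_i>L_j$. The optimum is at least OPT. Apply Lemma 3.1 with one group per item. By (b), item $j$ receives length at most $L_j$ plus the length of one agent, which is also at most $L_j$. □

## 4. Polynomial $(1-\sqrt{r/(8\pi)}-O(r^{7/12}))$-Approximation Algorithm

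For each item $j$ we will specify a set $H_j\subseteq N$ of core agents; the others are its fillers. We replace the configurations of $j$ by vectors in $[0,1]^N$, called *templates*, select one template per item, and apply Lemma 3.1.

### 4.1. Key property of a knapsack

**Lemma 4.1.** *Fix a solution of (2.1), an item $j$ and a set $H_j$. In polynomial time we can find vectors $z_C\in[0,1]^N$, one for each $C$ with $y_{jC}>0$, and an envelope $\bar z_j\in[0,1]^N$, all vanishing on $H_j$, such that*
$$\sum_Cy_{jC}z_C(i)=x_{ij}\ \ (i\notin H_j),\qquad l\cdot z_C=l(C\setminus H_j),\qquad z_C\le\bar z_j,\qquad l\cdot\bar z_j\le L_j.$$

*Proof.* Let $D$ maximize $l(D\setminus H_j)$ over the support. The first two conditions are satisfied by $z_C=\chi_{C\setminus H_j}$. Among all families satisfying them, take one that minimizes $\sum_Cy_{jC}\sum_il_iz_C(i)^2$.

Suppose that $z_C(i)>z_D(i)$. Since $l\cdot z_C\le l\cdot z_D$, some $i'$ has $z_C(i')<z_D(i')$. Move length $\varepsilon/y_{jC}$ from $i$ to $i'$ in $z_C$, and length $\varepsilon/y_{jD}$ from $i'$ to $i$ in $z_D$. For small $\varepsilon>0$, this preserves both conditions and keeps all entries in $[0,1]$. The derivative of the objective at $\varepsilon=0$ is
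$$2\bigl(z_D(i)-z_C(i)+z_C(i')-z_D(i')\bigr)<0,$$
a contradiction. Hence $\bar z_j=z_D$ works. The four conditions form a linear system of polynomial size, so a solution can be computed. □

### 4.2. Selecting templates

Let the items have disjoint finite sets $\Theta_j$ of templates, with union $\Theta$. Let $p\in[0,1]^\Theta$ restrict to a probability distribution on each $\Theta_j$. For $f\colon\Theta\to\mathbb R$, put $f_j(p)=\sum_{\theta\in\Theta_j}p_\theta f(\theta)$ and $f(p)=\sum_jf_j(p)$. Let $V_f(p)$ be the sum over $j$ of the variance of $f$ on $\Theta_j$. This is the variance that independent selection would produce. If $0\le f\le r$, then $V_f(p)\le rf(p)$.

**Lemma 4.2.** *Let $a_i\colon\Theta\to[0,r]$ $(i\in N)$ be functions such that at most $K$ of them are nonzero on any one template, where $K\ge1$. Let $\tau\in(0,1]$ and $\kappa=1+\tau$. In expected polynomial time we can select one template per item so that the characteristic vector $\hat p$ of the selection satisfies the following.*

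*(i) $\mathbb E\hat p=p$, and $\operatorname{Var}f(\hat p)\le\kappa V_f(p)$ for every $f$.*

*(ii) $\operatorname{Var}a_i(\hat p)\le4Kr^2/\tau$ for every $i$.*

*(iii) For every $g\colon\Theta\to[0,r]$ and every concave 1-Lipschitz function $F$, with $V=V_g(p)$,*
$$\mathbb EF(g(\hat p))\ge\mathbb EF\bigl(g(p)+\sqrt{\kappa V}Z\bigr)-O(r^{1/2}V^{1/4}).$$

We use the following consequence of a theorem of Bansal and Garg [4]; see [3, Theorem 2.5]. *If a subspace $W\subseteq\mathbb R^d$ has dimension greater than $d/\kappa$, then there is a nonzero positive semidefinite matrix $U$ with range in $W$ such that $U\preceq\kappa\operatorname{diag}(U)$.* The matrix is found by semidefinite programming. As in [3], we suppress the negligible numerical errors.

*Proof.* **The walk.** We move a point $p'$, initially $p$, until it is integral. Suppose that $d\ge1$ items still have at least two templates in their support, and pick two such templates $\theta_j,\theta'_j$ for each. For $u\in\mathbb R^d$, let $D(u)\in\mathbb R^\Theta$ have entry $u_j$ at $\theta_j$, entry $-u_j$ at $\theta_j'$, and zero elsewhere.

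Agent $i$ is *held* until the first time that $V_{a_i}(p')\le2Kr^2/\tau$. Since $\sum_iV_{a_i}(p')\le Kr^2d$, fewer than $\tau d/2$ agents are held. Therefore
$$W=\{u:a_i(D(u))=0\text{ for all held }i\}$$
has dimension greater than $(1-\tau/2)d\ge d/\kappa$. Take $U$ as above, and write $U=\sum_h\lambda_hu_hu_h^\top$ with $\lambda_h>0$, $u_h\in W$ and $\|u_h\|_1=1$.

Let $\alpha_h^\pm$ be the largest $\alpha\in(0,1]$ with $p'\pm\alpha D(u_h)\ge0$. Draw $h$ with probability proportional to $\lambda_h/(\alpha_h^+\alpha_h^-)$. Then add either $\alpha_h^+D(u_h)$ or $-\alpha_h^-D(u_h)$ to $p'$, with the probabilities that make the mean zero.

The step has the form $D(u)$, where $\|u\|_1\le1$ and the covariance matrix of $u$ is a positive multiple of $U$. Write $\Delta$ for the change in one step and $\mathbb E'$ for expectation given the past. Then, for every $f$,
$$\mathbb E'(\Delta f)^2\le\kappa\sum_j\mathbb E'(\Delta f_j)^2.\tag{4.1}$$

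If $\min\{\alpha_h^+,\alpha_h^-\}<1$, a template leaves the support for good with probability at least $1/2$. Otherwise $\|p'\|_2^2$ grows by at least $2/|M|$ in expectation. As $\|p'\|_2^2$ is a submartingale bounded by $|M|$, the expected number of steps is $O(|\Theta|+|M|^2)$.

**Properties (i) and (ii).** The walk is a bounded martingale, so $\mathbb E\hat p=p$. Summing (4.1) over the steps gives
$$\operatorname{Var}f(\hat p)\le\kappa\sum_j\operatorname{Var}f_j(\hat p)=\kappa V_f(p).$$
The value $a_i(p')$ is constant while $i$ is held. Applying the same argument from the moment of its release gives (ii).

**Property (iii).** For one step, put $Q=\sum_j(\Delta g_j)^2$ and $q=\mathbb E'Q$. Below, sums without an index run over all steps. We have $\mathbb E\sum q=V$, and we first show that $\sum q$ is concentrated.

At the current point, define $f(\theta)=(g(\theta)-g_j(p'))^2$ for $\theta\in\Theta_j$. With this $f$ kept fixed during the step, $\Delta V_g=\Delta f-Q$. Since $V_g$ ends at zero,
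$$\sum q-V=\sum\bigl(\Delta f-(Q-q)\bigr).$$
The terms on the right are martingale differences. We have $|\Delta f_j|\le2r|\Delta g_j|$, so (4.1) gives $\mathbb E'(\Delta f)^2\le4\kappa r^2q$. Also $Q\le r^2$, so $\mathbb E'(Q-q)^2\le r^2q$. Consequently
$$\mathbb E\Bigl(\sum q-V\Bigr)^2=O(r^2V).\tag{4.2}$$

Next we embed the walk in a standard Brownian motion $\mathcal W$ by Skorokhod's method. Once $h$ is drawn, either $\Delta g=0$, or $\Delta g$ has mean zero and takes two values $A$ and $-A'$ with $0<A,A'\le r$. In the first case, decide the step by an independent coin. In the second, decide it by running $\mathcal W$ until it has moved by $A$ or $-A'$. This takes a time with mean $AA'$, which is the variance of $\Delta g$ given $h$, and with second moment $O(r^2AA')$.

The total time $S$ is a stopping time with finite mean, and $g(\hat p)=g(p)+\mathcal W_S$. The moment bounds give
$$\mathbb E\Bigl(S-\sum\mathbb E'(\Delta g)^2\Bigr)^2=O(r^2V).$$
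Together with (4.1) and (4.2), this yields $\mathbb E(S-\kappa V)^+=O(r\sqrt V)$.

Let $S'=\max\{S,\kappa V\}$. Optional stopping and the assumptions on $F$ give
$$\mathbb EF(g(p)+\mathcal W_S)\ge\mathbb EF(g(p)+\mathcal W_{S'})\ge\mathbb EF(g(p)+\mathcal W_{\kappa V})-\mathbb E|\mathcal W_{S'}-\mathcal W_{\kappa V}|.$$
The last term is at most $\sqrt{\mathbb E(S-\kappa V)^+}$, which proves (iii). □

### 4.3. Algorithm for the knapsack MBA

Set
$$k=r^{-7/12},\quad K=r^{-3/4},\quad\tau=r^{1/12},\quad\omega=r^{5/12},\quad\gamma=\sqrt{\frac{(1+\tau)r}{8\pi}},\quad\gamma'=\frac{\omega k}K=r^{7/12}.$$
Let $H_j=\{i:b_{ij}>v_j/k\}$, so that $\sum_{i\in H_j}x_{ij}\le k$. Call a configuration of $j$ *crowded* if it has more than $K$ core agents. By Markov's inequality, the crowded configurations have total weight at most $k/K$. Item $j$ gets the following distribution over templates:

- $\chi_{C\cap H_j}+z_C$ with probability $(1-\gamma-\gamma')y_{jC}$, for each $C$;
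- the envelope $\bar z_j$ with probability $\gamma$;
- $\chi_{C\cap H_j}$ with probability $\omega y_{jC}$, for each crowded $C$;
- the zero vector with the remaining probability.

This is well defined for small $r$, because the third kind has total probability at most $\gamma'$. Every template $\theta$ of $j$ satisfies $l\cdot\theta\le L_j$. Define $a_i(\theta)=c_{ij}\theta(i)$ if $i\in H_j$ and $\theta$ comes from a configuration that is not crowded, and $a_i(\theta)=0$ otherwise.

> **Algorithm 1**
> 1. Solve (2.1) with $\varepsilon=r$.
> 2. Construct the template distributions $p$ using Lemma 4.1.
> 3. Select templates by Lemma 4.2, and let $w$ have them as its columns.
> 4. Round $w$ by Lemma 3.1, with groups $H_j$ and $N\setminus H_j$ for item $j$.
> 5. From each item delete a longest selected filler, if any, and output the result.

**Theorem 4.1.** *For all sufficiently small $r$, Algorithm 1 runs in expected polynomial time and outputs a feasible allocation with expected revenue at least*
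$$\Bigl(1-\sqrt{\frac r{8\pi}}-O(r^{7/12})\Bigr)\mathrm{OPT}.$$

*Proof.* The core entries of $w$ are integral, so Lemma 3.1(b) gives feasibility. Step 4 loses at most a factor of $1-r/4$, and Step 5 loses at most $\sum_jv_j/k=r^{7/12}\Lambda$. Fix an agent $i$, and put $X=X_i(w)$ and $\mu'=(1-\gamma-\gamma')\mu_i$. Since $\gamma=\sqrt{r/(8\pi)}+O(r^{7/12})$, it suffices to show that
$$\mathbb E\min\{1,X\}\ge\mu'-O(r^{7/12})\mu_i.\tag{4.3}$$

Let $G=\sum_jc_{ij}\bar z_j(i)$. Let $\mu^{\mathrm c}$ be the part of $\mu_i$ that $i$ receives as a core agent of crowded configurations. Then
$$\nu:=\mathbb EX=\mu'+\gamma G+\omega\mu^{\mathrm c}.$$
By Lemma 4.2(i), $\operatorname{Var}X\le2r\nu$. If $\mu_i\le1/2$ or $\nu\ge2$, then (4.3) follows from Lemma 2.1(b) or (c). So assume that $\mu_i>1/2$ and $\nu<2$.

For each template $\theta$ of each item $j$, write $c_{ij}\theta(i)=a_i(\theta)+g'(\theta)+g''(\theta)$. Here $g'$ is the contribution of $i$ as a filler, and $g''$ is its contribution as a core agent of a crowded configuration. Put $g=g'+g''$ and $\sigma^2=\kappa V_g(p)$, where $\kappa=1+\tau$.

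A filler entry $\theta(i)$ always lies in $[0,\bar z_j(i)]$, so its variance is at most $\bar z_j(i)^2/4\le\bar z_j(i)/4$. Hence $V_{g'}(p)\le rG/4$. Also $V_{g''}(p)\le rg''(p)\le2r\mu^{\mathrm c}$. The triangle inequality for standard deviations gives
$$\sigma\le\tfrac12\sqrt{\kappa rG}+2\sqrt{r\mu^{\mathrm c}}.\tag{4.4}$$

By Lemma 4.2(ii), replacing $a_i(\hat p)$ by its mean changes $\mathbb E\min\{1,X\}$ by at most $2r\sqrt{K/\tau}=2r^{7/12}$. As $V_g(p)\le2r$, Lemma 4.2(iii) then gives
$$\mathbb E\min\{1,X\}\ge\mathbb E\min\{1,\nu+\sigma Z\}-O(r^{7/12}).$$

It remains to prove $\mathbb E\min\{1,\nu+\sigma Z\}\ge\mu'$, which is clear if $\sigma=0$. Otherwise let $s=(1-\nu)/\sigma$ and $\lambda=\Phi(s)$. The square $[-|s|,|s|]^2$ lies in the disc of radius $\sqrt2|s|$ about the origin. Comparing their Gaussian measures gives $(2\lambda-1)^2\le1-e^{-s^2}$, that is,
$$\varphi(s)\le\sqrt{2\lambda(1-\lambda)/\pi}.\tag{4.5}$$
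Using $1-\mu'\ge\gamma$ and (4.4), we obtain
$$\begin{aligned}\mathbb E\min\{1,\nu+\sigma Z\}&=\lambda\nu+1-\lambda-\sigma\varphi(s)\\&\ge\mu'+\Bigl[\gamma(1-\lambda+\lambda G)-\tfrac12\sqrt{\kappa rG}\,\varphi(s)\Bigr]+\Bigl[\omega\lambda\mu^{\mathrm c}-2\sqrt{r\mu^{\mathrm c}}\,\varphi(s)\Bigr].\end{aligned}$$
The first bracket is nonnegative, because (4.5) and the choice of $\gamma$ give
$$\gamma(1-\lambda+\lambda G)\ge2\gamma\sqrt{\lambda(1-\lambda)G}\ge\gamma\sqrt{2\pi G}\,\varphi(s)=\tfrac12\sqrt{\kappa rG}\,\varphi(s).$$
Since $\varphi(s)\le\sqrt\lambda$, the second bracket is at least $\min_u(\omega u^2-2\sqrt r\,u)=-r/\omega=-r^{7/12}$. So the desired bound holds up to an additive $r^{7/12}$. This is enough for (4.3), because $\mu_i>1/2$. □

### 4.4. Algorithm with a small capacity violation

With a little extra capacity, every template can be moved toward the envelope without displacing any core agent.

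**Theorem 4.2.** *For every $\zeta\in(0,1]$, the knapsack MBA problem has a randomized polynomial $(1-O(r/\zeta),\,1+\zeta)$-approximation algorithm.*

*Proof.* We may assume $r\le1/2$. Solve (2.1) with $\varepsilon=r$, and let $H_j=\{i:l_i>\zeta L_j/2\}$. Give probability $y_{jC}$ to the template
$$\chi_{C\cap H_j}+z_C+\tfrac\zeta2(\bar z_j-z_C).$$
Let $a_i$ be the entire contribution of $i$ as a core agent. Apply Lemma 4.2 with $K=2/\zeta$ and $\tau=1$ to obtain $w$, and then Lemma 3.1 with groups $H_j$ and $N\setminus H_j$. A template has length at most $(1+\zeta/2)L_j$, and rounding adds at most the length of one filler. So item $j$ receives length at most $(1+\zeta)L_j$.

Fix an agent $i$, and let $g$ be its contribution as a filler. Put $D=\sum_{j:i\notin H_j}c_{ij}(\bar z_j(i)-x_{ij})$, so that $a_i(p)+g(p)=\mu_i+\zeta D/2$. A filler entry lies in $[0,\bar z_j(i)]$ and has mean at least $x_{ij}$. Its variance is thus at most $\bar z_j(i)-x_{ij}$, and $V_g(p)\le rD$. Lemma 4.2(i), (ii) and inequality (2.2) with $t=\zeta D/2$ give
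$$\mathbb E(\mu_i-X_i(w))^+\le\mathbb E|a_i(\hat p)-a_i(p)|+\mathbb E\bigl(g(p)-g(\hat p)-\zeta D/2\bigr)^+\le r\sqrt{8/\zeta}+r/\zeta,$$
where the second expectation vanishes if $D=0$. Hence $\mathbb E\min\{1,X_i(w)\}\ge(1-O(r/\zeta))\mu_i$ when $\mu_i>1/2$. For $\mu_i\le1/2$, the same bound follows from Lemma 2.1(b). □

## 5. Polynomial $(\rho(r)+\delta(r))$-Approximation Algorithm

Independent rounding beats $\rho(r)$ when the large values $x_{ij}$ carry a constant share of $\Lambda$. When all values are small, a different rounding comes close to $1-r/4$. Throughout this section, $T=1/r$.

We first check that
$$\rho(r)<1-r/4.\tag{5.1}$$
A telescoping sum gives $1-\rho(r)=r\,\mathbb E(T-P_T)^+=\Pr[P_T=\lfloor T\rfloor]$, which is the largest point probability of $P_T$. Adding an independent uniform variable on $[0,1]$ to $P_T$ gives a density bounded by $1-\rho(r)$, with variance $T+1/12$. A density bounded by $b$ has variance at least $1/(12b^2)$. Hence $1-\rho(r)\ge(1+12T)^{-1/2}>1/(4T)$.

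### 5.1. Independent rounding

**Lemma 5.1.** *Let each item $j$ independently choose $C$ with probability $y_{jC}$, and let $X$ be the resulting load of agent $i$. Then $\mathbb E\min\{1,X\}\ge\rho(r)\mu_i$. Moreover, for all $\eta>0$ and $\beta\in(0,1/2]$ there is $\delta'=\delta'(r,\eta,\beta)>0$ such that $\mathbb E\min\{1,X\}\ge(\rho(r)+\delta')\mu_i$ whenever $\sum_{j:x_{ij}>\eta}c_{ij}x_{ij}\ge\beta\mu_i$.*

*Proof.* We use three standard facts about the convex order. A variable in $[0,c]$ with mean $m$ is dominated by $cP_{m/c}$. A Bernoulli variable is dominated by any sum of independent Bernoulli variables with the same total mean. Domination is preserved by independent sums.

The variable $TX$ is a sum of independent Bernoulli variables with coefficients in $[0,1]$, and has mean $\nu=T\mu_i$. Hence $\mathbb E\min\{T,TX\}\ge\psi(\nu)$, where $\psi(\nu)=\mathbb E\min\{T,P_\nu\}$. The derivative $\psi''(\nu)$ is the expected second difference of $\min\{T,\cdot\}$ at $P_\nu$, which is negative. Thus $\psi(\nu)/\nu$ is strictly decreasing, and it equals $\rho(r)$ at $\nu=T$. This proves the first claim, and also the second when $\mu_i\le1/2$.

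Suppose that $\mu_i>1/2$. We may decrease $\eta$ so that $\eta\le\beta/8$. Split every Bernoulli variable with probability above $\eta$ into independent ones with probabilities in $[\eta,2\eta]$. This can only lower the expected payment. The resulting terms have total mean at least $\beta/2$, and each has mean at most $\beta/4$. So we can choose some of them, with sum $Y$ and mean $m\in[\beta/4,\beta/2]$, whose coefficients are either all at least $1/2$ or all below $1/2$.

In the first case, each chosen term $Y_t$ has mean at least $\eta/2$. Since $(1-Y)^+\le\prod_t(1-Y_t)$ and $1-u\le e^{-u-u^2/2}$ on $[0,1]$, we get $\mathbb E(1-Y)^+\le e^{-m-\eta m/4}$. In the second case,
$$\mathbb E(1-Y)^+\le\mathbb E(1-P_{2m}/2)^+=(1+m)e^{-2m}.$$
In both cases $\mathbb E(1-Y)^+\le e^{-m}-\delta_1$, where $\delta_1>0$ depends only on $\eta$ and $\beta$.

Let $n_0=\lceil T\rceil-1$ and $u=T-n_0\in(0,1]$. Then
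$$\mathbb E(u-Y)^+\le u\,\mathbb E(1-Y)^+\le\mathbb E(u-P_m)^+-u\delta_1.$$
Replace all the other terms by an independent $P_{\nu-m}$, and condition on its value $n$. For every $n$ we have $\mathbb E(T-n-Y)^+\le\mathbb E(T-n-P_m)^+$, and for $n=n_0$ the difference is at least $u\delta_1$. Therefore
$$\mathbb E\min\{T,TX\}\ge\psi(\nu)+u\delta_1\Pr[P_{\nu-m}=n_0].$$
Since $\nu-m\in[1/4,T]$, the last probability is bounded below by a positive function of $r$. □

### 5.2. Rounding small values

**Lemma 5.2.** *For every $\beta>0$ there is $\eta>0$ with the following property. Given a solution of (2.1) of value $\Lambda$ with all $x_{ij}\le\eta$, we can find in polynomial time a feasible allocation with expected revenue at least $(1-r/4-\beta)\Lambda$.*

*Proof.* Let $k$ and $q$ be positive integers to be chosen, let $K=k^2$, and assume $q\eta\le1$. Fix an item $j$ and let $H_j=\{i:b_{ij}>v_j/k\}$.

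If a configuration has $a>K$ core agents, keep $K$ of them. Put the others into at most $a/K$ new configurations, each of size at most $K$ and with the weight of the original. This adds total weight at most $k/K=1/k$. After padding with the empty set and normalizing, we have a random configuration $C$ with at most $K$ core agents and $\Pr[i\in C]=x_{ij}/(1+1/k)$.

Partition $C$ into its fillers $C^0$ and sets $C^1,\dots,C^K$ of at most one core agent each. For each $t\in\{0,\dots,K\}$, sort the configurations by nonincreasing $l(C^t)$ and cut them into $q$ classes of probability $1/q$. A configuration that straddles a boundary is split into copies. Let $s_t(C)$ be the class of $C$. Let $u^{t,s}$ be the mean of $\chi_{C^t}$ given $s_t(C)=s$, and let $u^{t,q+1}=0$. We use the following templates:

- $\sum_{t=0}^Ku^{t,s_t(C)+1}$ for each $C$, weighted by the probability of $C$;
- $u^{t,1}$ for each $t\in\{0,\dots,K\}$, with weight $1/q$.

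After the weights are normalized, the mean of entry $i$ is $\alpha x_{ij}$, where $\alpha^{-1}=(1+1/k)(1+(K+1)/q)$. Entry $i$ of any template is at most $q\sum_t\Pr[i\in C^t]\le q\eta$.

Select the templates of all items independently to form $w$, and perform Steps 4 and 5 of Algorithm 1. By Lemma 2.1(a) with $h=q\eta$, the expected revenue is at least
$$\bigl((1-r/4)(1-\sqrt{q\eta}/2)\,\alpha-1/k\bigr)\Lambda.$$
This meets the claim if we choose $k$ large, then $q$ large, and then $\eta$ small.

For feasibility, consider the template of a configuration $C$. For $t\ge1$, the vector $u^{t,s_t(C)+1}$ has mass at most one and is supported on agents of length at most $l(C^t)$. Hence, for every $\ell>0$, the mass on core agents of length at least $\ell$ is at most the number of such agents in $C$. This number is an integer, so by Lemma 3.1(a) the bound survives the rounding. The selected core agents thus have total length at most $l(C\cap H_j)$. By Lemma 3.1(b), the remaining fillers have length at most $l\cdot u^{0,s_0(C)+1}\le l(C^0)$.

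Finally, a template $u^{t,1}$ with $t\ge1$ yields at most one agent, and that agent fits. The template $u^{0,1}$ has length at most $L_j$, so Lemma 3.1(b) applies to it. □

### 5.3. Combining the two roundings

Let $\beta=(1-r/4-\rho(r))/4$, which is positive by (5.1). Take $\eta$ from Lemma 5.2 and then $\delta'\le1$ from Lemma 5.1. Put $\delta(r)=\beta\delta'/2$.

> **Algorithm 2**
> 1. Solve (2.1) with $\varepsilon=\delta(r)$.
> 2. Round the solution independently, as in Lemma 5.1.
> 3. Delete $i$ from all configurations of $j$ whenever $x_{ij}>\eta$, and round the resulting solution by Lemma 5.2.
> 4. Output the better of the two allocations.

**Theorem 5.1.** *For every fixed $r\in(0,1]$, Algorithm 2 runs in polynomial time and outputs a feasible allocation with expected revenue at least $(\rho(r)+\delta(r))\mathrm{OPT}$. In particular, with $r=1$ its ratio on all instances is $1-1/e+\delta(1)$.*

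*Proof.* Consider the agents that satisfy the condition in the second claim of Lemma 5.1. If they contribute at least $\beta\Lambda$ to $\Lambda$, Step 2 earns at least $(\rho(r)+\beta\delta')\Lambda$ in expectation. Otherwise the entries $x_{ij}>\eta$ contribute at most $2\beta\Lambda$ in total. Step 3 then earns at least
$$(1-r/4-\beta)(1-2\beta)\Lambda\ge(\rho(r)+\beta)\Lambda$$
in expectation. In both cases the claim follows from $\Lambda\ge(1-\delta(r))\mathrm{OPT}$. □

## 6. Hardness of $(1-0.195\sqrt r)$-Approximation

Let $k=2^h-1$ with $h\ge2$. The Hadamard code of length $k$ is a linear code consisting of the zero word and $k$ words with exactly $(k+1)/2$ ones. Each coordinate of a random codeword is uniform. A *constraint system* is a distribution over $k$-tuples of Boolean literals, each tuple on $k$ distinct variables. Every truth assignment turns it into a distribution on $\{0,1\}^k$.

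**Lemma 6.1** (Chan [8]; see [17, Theorem 18] for this form)**.** *For every such $k$ and every $\varepsilon>0$, it is NP-hard to distinguish the following cases, where distances are in total variation.*

*Yes: some assignment gives a distribution within $\varepsilon$ of uniform on the Hadamard code.*

*No: every assignment gives a distribution within $\varepsilon$ of uniform on $\{0,1\}^k$.*

**Theorem 6.1.** *For every sufficiently small fixed $r$, it is NP-hard to approximate the knapsack MBA problem within $1-0.195\sqrt r$, even with unit capacities and two distinct lengths. For such $r$ there are also instances in which OPT is less than $1-0.195\sqrt r$ times the optimal value of (2.1).*

*Proof.* All asymptotics refer to $r\to0$. Choose $k=2^h-1$ in $[r^{-2/3},3r^{-2/3}]$, and set
$$t=\lceil2/(rk)\rceil,\qquad d=tk=(2+o(1))/r,\qquad\varepsilon=r,\qquad\lambda=0.4.$$
Given a constraint system, negate the literals of each tuple according to a uniformly random codeword. This preserves both cases of Lemma 6.1. Now the two literals of a variable $v$ occur in a random tuple with the same probability $f_v$, and $\sum_vf_v=k/2$. We discard the variables with $f_v=0$.

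**The instance.** There are $t$ layers. Each layer contains $d$ copies of every literal, and each copy is an item of capacity one. Consider the following experiment: independently in each layer, draw a tuple and then a uniformly random copy of each of its literals. An outcome is a set of $d$ items. A given copy of $v$ or $\neg v$ belongs to it with probability $f_v/d$. We create two kinds of agents.

- For each outcome, of probability $p>0$, a *short* agent bids $p$ on its $d$ items and has budget $pd/2$. The short agents have equal lengths, which sum to one.
- For each layer and variable $v$, a *long* agent of length one bids $\lambda f_v/d$ on the $2d$ copies of $v$ and $\neg v$ in that layer. Its budget is $\lambda f_v$.

All other bids are zero. The size is polynomial for fixed $r$, and every ratio of bid to budget is at most $2/d\le r$. The budgets sum to $B=(1+\lambda)d/2$.

We may assume that each item goes either to its long agent or to all short agents. In the latter case we call it *open*. Giving weight $1/2$ to both choices shows that (2.1) has value $B$. The *loss* of an agent is its unspent budget.

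**Yes case.** Open all copies of the true literals. The long agents lose nothing. In each layer, a random outcome has at least $k/2$ open items with probability at least $1-\varepsilon-1/(k+1)$. The total loss is therefore at most $(\varepsilon+1/(k+1))d/2=o(\sqrt r)B$.

**No case.** Consider any allocation. A long agent exhausts its budget with $d$ items, so we may assume that at least $d$ of its $2d$ items are open. Mark exactly $d$ of these, and call the other open ones *extra*. Let $Y_q$ and $E_q$ count the marked and the extra items of a random outcome in layer $q$. The pairs $(Y_q,E_q)$ are independent over $q$.

In each layer, the marked fractions of the copies of $v$ and $\neg v$ sum to one. They define a random assignment with independent variables. Since the variables of a tuple are distinct, $Y_q$ is distributed as the number of true literals of a random tuple under this assignment. Its law is thus within $\varepsilon$ of the binomial distribution $\mathrm{Bin}(k,1/2)$.

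Put $\sigma=\sqrt d/2$ and $\xi_q=(k/2-Y_q)/\sigma$. Every extra item costs its long agent one bid, so the total loss is
$$\mathbb E\Bigl(\sigma\sum_q\xi_q-\sum_qE_q\Bigr)^++\lambda\sum_q\mathbb EE_q.\tag{6.1}$$

Let $s=\Phi^{-1}(1-\lambda)=0.2533\ldots$, and fix a small constant $\eta>0$. Let $A$ be the event that $\sum_q\xi_q\ge s+2\eta$ and $|\xi_q|\le\eta$ for all $q$. We claim that
$$\Pr\Bigl[\sum_{q'\ne q}\xi_{q'}\ge s+\eta\Bigr]=1-\Phi(s+\eta)+o(1),\qquad\mathbb E\Bigl[\mathbf 1_A\sum_q\xi_q\Bigr]=\varphi(s+2\eta)+o(1).\tag{6.2}$$
For exactly binomial $Y_q$, this follows from the central limit theorem. Indeed, $\sum_q\xi_q$ then has variance one, and Hoeffding's inequality gives $\Pr[\max_q|\xi_q|>\eta]\le2te^{-\eta^2t/2}=o(1)$. The actual joint law is within $t\varepsilon$ of the binomial one, and $0\le\mathbf 1_A\sum_q\xi_q\le t\eta$. As $t^2\varepsilon=O(r^{1/3})$, (6.2) holds uniformly over all systems in the No case and all allocations.

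The first event in (6.2) contains $A$, is independent of $E_q$, and has probability at most $\lambda$ for small $r$. Thus $\mathbb E[\mathbf 1_AE_q]\le\lambda\mathbb EE_q$. Using $u^+\ge u\mathbf 1_A$ in (6.1), we find that the loss is at least
$$\sigma\bigl(\varphi(s+2\eta)-o(1)\bigr)=\Bigl(\frac{\varphi(s+2\eta)}{\sqrt2\,(1+\lambda)}-o(1)\Bigr)\sqrt r\,B.$$

We have $\varphi(s)=0.38634\ldots$ and $\varphi(s)/(1.4\sqrt2)=0.19513\ldots$. For small $\eta$ and then small $r$, it follows that $\mathrm{OPT}\le(1-0.1951\sqrt r)B$. A $(1-0.195\sqrt r)$-approximation would therefore separate the two cases. Any system in the No case, such as the uniform distribution over all sign patterns on $k$ variables, gives the integrality gap. □

## 7. Conclusion

For small bids, the best loss achievable for the knapsack MBA problem in randomized polynomial time lies between $0.195\sqrt r$ and $0.1995\sqrt r$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since our rounding is analyzed against the LP value, the same bounds hold unconditionally for the integrality gap of (2.1). We leave open the exact constant. For unrestricted bids we have shown that $1-1/e$ is not the best ratio, but the margin is tiny, and a substantial improvement remains to be found.
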